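# SGD: Decentralized Byzantine Resilience Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating the parameter server lets distributed SGD survive Byzantine servers as well as Byzantine workers. GuanYu introduced this approach for asynchronous networks. Its convergence theorem, like those of its successors, needs a Lipschitz gradient. We remove that requirement.

Our algorithm, ZhangFei, tolerates a fixed Byzantine set containing fewer than a third of the servers and fewer than a third of the workers. Delays are unbounded, the adversary sees the whole history, and no consensus is run. The loss may be any lower-bounded sum of a Lipschitz function and a smooth one, accessed through unbiased gradients of bounded variance.

When the honest workers share the same loss, the honest servers' iterates merge and become stationary in Goldstein's sense, almost surely and in mean square. For smooth losses this gives GuanYu's conclusion without its alignment and confinement assumptions.

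For Lipschitz losses and a constant Byzantine fraction of workers below $1/3$, a random iterate of the tuned algorithm is $(\delta,\epsilon)$-stationary in expectation after $O(\delta^{-1}\epsilon^{-3})$ steps and $O(\delta^{-1}\epsilon^{-3}\log^2(1/\epsilon))$ gradients per worker. Both counts are dimension-free, and they extend to heterogeneous data above the usual error floor. In high dimension and for small $\epsilon$, the first is optimal and the second is optimal up to its logarithmic factor.

## 1 Introduction

Training a large model involves many machines, and some of them may be faulty, fed with poisoned data, or controlled by an attacker. Such machines are called *Byzantine*. Most defenses assume that only workers misbehave, and let a trusted parameter server filter their gradients [5, 6, 8, 10].

**Byzantine servers.** El Mhamdi, Guerraoui, Guirguis and Rouault [1] dropped the trusted server. Their algorithm, GuanYu, runs over an asynchronous network with $n\ge 3f+3$ servers and $\bar n\ge 3\bar f+3$ workers, of which $f$ and $\bar f$ are Byzantine. With $M$ the coordinate-wise median, their main theorem states that

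$$\lim_{t\to\infty}\mathbb E\,\big\|\nabla L\big(M(\theta_t^{(1)},\dots,\theta_t^{(n)})\big)\big\|=0. \tag{1}$$

It assumes a three times differentiable loss with Lipschitz gradient, a confinement condition, and eventual alignment of the honest servers' vectors. The underlying contraction lemma is proved only for exact alignment.

Later work replaced alignment by an assumption on message delivery [2], and then removed it in the peer-to-peer model [3]. In that model, MoNNA [4] reaches gradient norm $\epsilon$ with a leading cost of order $\frac{f+1}{n}\epsilon^{-4}$ gradients per node when $n\ge 11f$.

**Losses have kinks.** All these results assume a Lipschitz gradient. The authors of [1] doubted that resilience could be proved without assuming that gradients at nearby points are similar. Yet ReLU units, max-pooling and hinge losses all make the gradient discontinuous. A recent relaxation to $(L_0,L_1)$-smoothness [9] still requires a continuous gradient, and the nonsmooth guarantees of [10] need convexity and a trusted server.

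For nonsmooth nonconvex losses the standard target is a $(\delta,\epsilon)$-stationary point: some convex combination of the gradients within distance $\delta$ has norm at most $\epsilon$ [11, 12]. Without faults, the optimal cost is of order $\delta^{-1}\epsilon^{-3}$ [13], and it is also attained over honest networks [14, 15].

The direct ways of adding resilience lose polynomial factors. Running a smooth resilient method on a smoothed loss gives a bound of order $\sqrt d\,\delta^{-1}\epsilon^{-4}$ in dimension $d$. Feeding robustly aggregated gradients to [13] calls for $\epsilon$-accurate aggregates at every step, because their errors are adversarial. That gives $\delta^{-1}\epsilon^{-5}$.

**Contributions.** We present ZhangFei (named after Guan Yu's sworn brother), for $n\ge3f+1$ and $\bar n\ge3\bar f+1$. The assumptions are listed in Section 3.4.

1. *Convergence without smoothness* (Theorem 1). If the honest workers share the loss, the whole sequence of honest iterates becomes stationary, almost surely and in mean square. One gradient per worker and a constant number of message exchanges per step suffice, with no tuning. The smooth case implies (1) for ZhangFei.
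2. *The fault-free exponent* (Theorem 2). For Lipschitz losses and bounded variance, we reach the order $\delta^{-1}\epsilon^{-3}$ in steps, and in gradients up to a squared logarithm. We know of no earlier Byzantine-resilient guarantee of this order for nonsmooth nonconvex losses, even with a trusted server and a synchronous network.
3. *Tightness* (Theorem 3). In high dimension and for small $\epsilon$, the number of steps cannot be reduced. Moreover, asynchrony multiplies the total number of gradients needed by $\bar f+1$.

The main new tool is a deterministic inequality (Lemma 3). We assemble a momentum from separately aggregated sums over dyadic blocks of steps, and give *shorter blocks larger weights*. The loss then decreases by a positive term at every time scale, and each term absorbs the adversary's errors at that scale.

Several other ingredients are borrowed:

- Sampling gradients along the last displacement comes from [12, 13].
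- Dyadic sums come from differential privacy [17]. They were used for nonsmooth optimization in [18], against independent centered noise.
- Our extra weight on blocks of length one is a form of optimism [19].
- The servers use approximate agreement [21] with Bracha's validation technique [20], and we analyze them through a limit trajectory as in [22].
- Trimmed-mean bounds like ours appear in [3, 23, 24].
- Kornowski [16] showed that exact gradients do not improve the order $\delta^{-1}\epsilon^{-3}$, so we do not claim that exponent. We need a version for batched randomized queries, and prove one using the methods of [26, 27].

Section 2 gives the model. Section 3 presents the algorithm and its guarantees, Section 4 discusses its costs, and Section 5 concludes. The full proofs follow the references.

## 2 Model

We use the architecture of [1]. There are $n$ parameter servers and $\bar n$ workers, connected by authenticated channels. Only workers can sample gradients. We use no signatures and no shared randomness.

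### 2.1 Asynchronous Network / Synchronous Training

An execution is a sequence of events. In an event, one node may receive a message, compute, toss coins, call its gradient oracle once, and send messages.

Every honest node gets infinitely many events, and every message between honest nodes is eventually delivered. No time bound is assumed. Messages carry a step number, and each honest node performs the steps in order, skipping none.

### 2.2 Adversary Capabilities

The adversary controls $f$ servers and $\bar f$ workers, fixed before the execution. It chooses their messages and the order of all events. It knows the losses and the entire history, including the memory of honest nodes. It cannot predict future coins or samples.

## 3 ZhangFei

### 3.1 Background

**Stationarity.** For a locally Lipschitz $L$, the Clarke subdifferential $\partial L(x)$ is the convex hull of the limits of gradients at points tending to $x$. It does not change if those points must avoid a given null set [28, Theorem 2.5.1]. Put

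$$\partial_\delta L(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial L(y),\qquad \|\nabla L(x)\|_\delta=\min\{\|g\|:g\in\partial_\delta L(x)\}.$$

The set $\partial_\delta L(x)$ is compact and convex.

**Aggregation rules.** We use the coordinate-wise median $M$ and the coordinate-wise trimmed mean $F$. In each coordinate, $F$ discards the $\bar f$ largest and the $\bar f$ smallest inputs and averages the rest.

**Reliable broadcast.** For $n\ge3f+1$, Bracha's protocol [20] guarantees the following for each sender and tag:

- Honest servers deliver at most one message, and never two different ones.
- If the sender is honest, they all deliver its message.
- If one honest server delivers a message, they all do.

### 3.2 Notations

Throughout, $f\ge0$, $\bar f\ge1$, $n\ge3f+1$ and $\bar n\ge3\bar f+1$. Let $H$ be the set of the $\bar n-\bar f$ honest workers, and let

$$\kappa=\frac{2\bar f}{\bar n-3\bar f}.$$

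The letter $C$ denotes universal constants that may change from line to line.

The parameters are reals $h,r>0$, integers $b,R\ge1$, and a nondecreasing sequence of integers $J_k\ge1$. Steps $t=1,2,\dots$ are grouped into consecutive *epochs*. Epoch $k$ has length, learning rate and perturbation radius

$$T_k=2^{J_k},\qquad \eta_k=h/T_k^2,\qquad \rho_k=r/\sqrt{T_k}.$$

We omit $k$ when the epoch is clear.

For $0\le j\le J$, cut the epoch into consecutive *blocks of level $j$*, each of $2^j$ steps. Define

$$a_j=\frac1J+2^{(j-J)/2},\qquad W=\sum_{j=0}^Ja_j,\qquad w_j=W\,\mathbf 1\{j=0\}+\sum_{i=j+1}^Ja_i .$$

Let $s$ be the $p$-th step of its epoch, with $p<T$. Let $2^{j(s)}$ be the largest power of two dividing $p$. We write:

- $I_s$ for the block of level $j(s)$ that ends at $s$;
- $I_s^+$ for the next block of that level;
- $c_s=\eta\,w_{j(s)}$.

The pairs $(I_s,I_s^+)$ with $j(s)=j$ are exactly the pairs of halves of the blocks of level $j+1$. For the last step of an epoch, put $I_s=I_s^+=\emptyset$ and $c_s=0$.

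A *list* $z=(z_1,\dots,z_{t-1})$ holds estimates $z_s$ of the gradient sum over $I_s$. It determines parameter vectors by $\Theta_0(z)=\theta_0$ and

$$\Theta_{t'}(z)=\Theta_{t'-1}(z)-\sum_{s:\ t'\in I_s^+}c_sz_s\qquad(1\le t'\le t). \tag{2}$$

### 3.3 ZhangFei's Algorithm

All honest servers start with the same $\theta_0$ and the empty list. Malformed and repeated messages are ignored. Step $t$ has four phases.

1. **Parameters.** Server $i$, holding the list $z$, sets $\theta_t^{(i)}=\Theta_t(z)$. It sends the pair $(\Theta_{t-1}(z),\Theta_t(z))$ to every worker.

2. **Gradients.** Worker $i$ applies $M$ to the first $2f+1$ pairs it receives and obtains $(\tilde\theta,\tilde\theta')$. It calls its oracle $b$ times, each time at a freshly drawn point
$$\tilde\theta+\tau(\tilde\theta'-\tilde\theta)+\rho\upsilon ,$$
with $\tau$ uniform on $[0,1]$ and $\upsilon$ independent and uniform on the unit ball. Let $g_t^{(i)}$ be the average answer. The worker sends $y_t^{(i)}=\sum_{s\in I_t}g_s^{(i)}$ to every server.

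3. **Proposals.** Each server applies $F$ to the first $\bar n-\bar f$ vectors it receives. It reliably broadcasts the result as its *proposal*.

4. **Mixing.** Each server builds one list in each of the layers $0,\dots,R$.
   - In layer $0$, it reliably broadcasts the names of $n-f$ servers whose proposals it has delivered. Its list is its final list of step $t-1$, extended by the median of those proposals.
   - In each later layer, it reliably broadcasts the names of $n-f$ servers whose lists of the previous layer it knows. Its new list is the average of those lists.

   The list of layer $R$ is its final list of step $t$.

Lists are never transmitted. A server *knows* a list once it has delivered the message defining it and, recursively, every message on which that definition depends. It then computes the list itself.

### 3.4 Assumptions

Honest worker $i$ has a locally Lipschitz loss $L_i:\mathbb R^d\to\mathbb R$. The objective is $L=\frac1{|H|}\sum_{i\in H}L_i$. We assume:

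1. $\|\nabla L_i(x)-\nabla L_i(y)\|\le G+\ell\|x-y\|$ wherever both gradients exist.
2. $L(\theta_0)-\inf L\le\Delta<\infty$.
3. For almost every $x$, a call by worker $i$ at $x$ returns, conditionally on the past, a vector with mean $\nabla L_i(x)$ and mean squared error at most $\sigma^2+\chi\|\nabla L(x)\|^2$.
4. $\frac1{|H|}\sum_{i\in H}\|\nabla L_i(x)-\nabla L(x)\|^2\le\zeta^2$ for almost every $x$.

Assumption 1 is familiar from composite convex optimization [25]. It holds for every $G/2$-Lipschitz function, every function with $\ell$-Lipschitz gradient, and their sums. It passes to $L$ and to Clarke subgradients.

The setting of [1] has $G=\zeta=0$. The term in $\chi$ covers its requirement that the noise be dominated by the gradient.

### 3.5 Guarantees

Let $\mathcal B_t$ be the smallest axis-parallel box containing the honest servers' vectors $\theta_t^{(i)}$. It contains $M(\theta_t^{(1)},\dots,\theta_t^{(n)})$, whatever the Byzantine entries are. Put

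$$N_t(\delta)=\sup_{\theta\in\mathcal B_t}\|\nabla L(\theta)\|_\delta .$$

**Theorem 1 (convergence).** *Suppose Assumptions 1–4 hold with $\zeta=0$, and $\sum_kJ_k^22^{-J_k}<\infty$. Then, against every adversary, every honest node completes every step. For every $\delta>0$,*

$$N_t(\delta)\to0\qquad\text{and}\qquad\operatorname{diam}\mathcal B_t\to0,$$

*almost surely and in mean square. If $G=0$, this also holds for $\delta=0$, and in particular (1) holds.*

For example, one may always take $h=r=b=R=1$ and $J_k=\lceil2\log_2(k+1)\rceil$.

**Theorem 2 (rate).** *There are universal constants $c_0,C>0$ with the following property. Suppose Assumptions 1–4 hold with $\chi=0$. Let $\delta,\epsilon>0$ satisfy $\ell\delta\le\epsilon$ and $\kappa\zeta^2\le\epsilon^2$. Run $K=1+\lfloor\Delta/(\delta\epsilon)\rfloor$ epochs of the same length $T=2^J$, with*

$$J=\Big\lceil\log_2\Big(2+\frac{G^2}{\epsilon^2}\Big)\Big\rceil,\quad h=\frac{c_0\delta}{\epsilon},\quad r=\frac\delta2,\quad b=\Big\lceil\frac{\kappa J^2(\epsilon^2+G^2+\sigma^2)}{T\epsilon^2}\Big\rceil,\quad 4^R\ge(1+\kappa)d .$$

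*Then, against every adversary,*

$$\frac1{KT}\sum_{t=1}^{KT}\mathbb E\,N_t(\delta)\le C\epsilon,\qquad\frac1{KT}\sum_{t=1}^{KT}\mathbb E(\operatorname{diam}\mathcal B_t)^2\le\frac{C\delta^2}{4^RT^3}.$$

When $\epsilon\le\min\{G,\Delta/\delta\}$, the number of steps is $KT=O(\Delta G^2/(\delta\epsilon^3))$. The number of gradients per worker is then

$$KTb=O\!\left(\frac{\Delta G^2}{\delta\epsilon^3}+\kappa\,\frac{\Delta(G^2+\sigma^2)}{\delta\epsilon^3}\log^2\Big(2+\frac G\epsilon\Big)\right). \tag{3}$$

For smooth losses, take $G=0$ and $\delta=\epsilon/\ell$. The logarithm disappears and the leading term is $\kappa\ell\Delta\sigma^2/\epsilon^4$. For $\bar n\ge4\bar f$, this is the order obtained in [4].

**Theorem 3 (lower bounds).** *There is a universal $c>0$ with the following property. Let $G,\Delta,\delta>0$, $\sigma\ge0$, $B\ge1$ and $0<\epsilon\le c\min\{\Delta/\delta,\ \delta G^2/\Delta\}$. Let $d$ be large enough in terms of these parameters and $\bar f$. Consider instances satisfying Assumptions 1–4 with $\ell=\chi=\zeta=0$.*

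*(a) Take any randomized algorithm making at most $c\Delta G^2/(\delta\epsilon^3)$ adaptive rounds of at most $B$ exact gradient queries. On some instance, its output $\theta$ has $\|\nabla L(\theta)\|_\delta>\epsilon$ with probability at least $1/2$.*

*(b) Take any asynchronous protocol in which a designated server almost surely outputs a vector whenever the only faults are at most $\bar f$ worker crashes. Suppose that, for every instance and fault-free schedule, its expected total number of oracle calls is at most*

$$c\,(\bar f+1)\,\frac{\Delta(G^2+\sigma^2)}{\delta\epsilon^3}.$$

*Then the conclusion of (a) holds for some instance and fault-free schedule.*

In this regime, part (a) shows that our number of steps is optimal. For $\bar n\ge4\bar f$ we have $\kappa\le8\bar f/\bar n$, so part (b) matches the second term of (3) up to its logarithmic factor. If $\bar f/\bar n$ is a constant in $(0,1/3)$, it matches all of (3) up to that factor.

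### 3.6 Proof Intuition

1. **The servers follow one trajectory.** Every list, including that of a Byzantine server, is recomputed by the honest servers from broadcast data. Averaging brings the lists together geometrically. Since (2) is linear, their limit obeys the same recursion exactly. The random perturbation turns a small disagreement between workers into a small bias.

2. **The loss decrease is an exact sum.** Let $\gamma_t$ be the average smoothed gradient along the $t$-th displacement, and $S(I)=\sum_{t\in I}\gamma_t$. An epoch lowers the smoothed loss by exactly $\sum_sc_s\langle z_s,S(I_s^+)\rangle$.

3. **Decreasing weights pay for the errors.** Let $Q_j$ be the sum of $\|S(I)\|^2$ over the blocks of level $j$. With exact estimates, level $j$ contributes a multiple of $w_j(Q_{j+1}-Q_j)$. Equal weights would cancel all the intermediate $Q_j$. Our weights keep a positive multiple of each, which absorbs the errors at that level whatever their direction.

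## 4 Implementation

We report no experiments, and only record the costs.

A worker stores $O(J)$ partial sums and sends one vector to each server per step. A list can be represented by the current parameter vector and the at most $J$ entries still in use.

Each server starts $R+2$ reliable broadcasts per step. One carries a vector, and the others carry $n$-bit sets. This amounts to $O(Rn^3)$ messages between servers per step, against $O(n^2)$ for GuanYu. Theorem 1 allows $R=1$, while Theorem 2 uses $R$ of order $1+\log((1+\kappa)d)$.

A slow worker must eventually process the steps it missed, but the servers never wait for a particular worker.

## 5 Conclusion

Resilience to Byzantine servers and workers in an asynchronous network does not require a continuous gradient. For Lipschitz losses it does not change the exponents in $\delta^{-1}\epsilon^{-3}$ either.

We leave three questions open. We do not know whether the squared logarithm in (3) is necessary. Our lower bound does not capture the growth of $\kappa$ as $\bar f/\bar n$ approaches $1/3$. Finally, our rate concerns a random iterate, while our last-iterate guarantee is asymptotic.

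## References

[1] E. M. El Mhamdi, R. Guerraoui, A. Guirguis, S. Rouault. SGD: Decentralized Byzantine resilience. Preprint, 2019.

[2] E. M. El Mhamdi, R. Guerraoui, A. Guirguis, L. N. Hoang, S. Rouault. Genuinely distributed Byzantine machine learning. *PODC*, 2020.

[3] E. M. El Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L. N. Hoang, S. Rouault. Collaborative learning in the jungle. *NeurIPS*, 2021.

[4] S. Farhadkhani, R. Guerraoui, N. Gupta, L. N. Hoang, R. Pinot, J. Stephan. Robust collaborative learning with linear gradient overhead. *ICML*, 2023.

[5] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

[6] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

[7] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

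[8] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

[9] A. Bolatov, S. Horváth, M. Takáč, E. Gorbunov. Byzantine-robust optimization under $(L_0,L_1)$-smoothness. arXiv:2603.12512, 2026.

[10] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.

[11] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[13] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[14] E. Sahinoglu, S. Shahrampour. An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. *ICML*, 2024.

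[15] Y. Wan, L. Xue, H. Bai, T. Wei, M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789, 2026.

[16] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[17] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[18] Q. Zhang, H. Tran, A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. *ICLR*, 2024.

[19] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[20] G. Bracha. Asynchronous Byzantine agreement protocols. *Information and Computation*, 1987.

[21] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. *JACM*, 1986.

[22] J. Tsitsiklis, D. Bertsekas, M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Transactions on Automatic Control*, 1986.

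[23] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

[24] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

[25] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[26] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[27] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[28] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

---

# Convergence proof of ZhangFei

## 6 Preliminary material

### 6.1 Smoothing

Let $\phi$ be $L$ or one of the $L_i$, and put $\phi^\rho(x)=\mathbb E\,\phi(x+\rho\upsilon)$. For $\rho>0$ this function is continuously differentiable, with $\nabla\phi^\rho(x)=\mathbb E\,\nabla\phi(x+\rho\upsilon)$.

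**Lemma 1.** *For all $x,y$, all $\rho>0$ and all $0\le\rho'\le\rho$,*

$$\|\nabla\phi^\rho(x)-\nabla\phi^\rho(y)\|\le\min\big\{G+\ell\|x-y\|,\ \sqrt d\,(3\ell+G/\rho)\|x-y\|\big\},$$

$$|\phi^\rho(x)-\phi^{\rho'}(x)|\le(G+\ell\rho)(\rho-\rho').$$

*Proof.* The first term of the minimum follows by averaging Assumption 1.

The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. So the uniform laws on the $\rho$-balls around $x$ and $y$ have total variation distance at most $\min\{1,\sqrt d\|x-y\|/\rho\}$. Couple them maximally. When the two points differ, their gradients differ by at most $G+2\ell\rho+\ell\|x-y\|$. This gives the second term.

Finally, by the symmetry of $\upsilon$,

$$\tfrac{d}{d\rho}\phi^\rho(x)=\tfrac12\mathbb E\langle\nabla\phi(x+\rho\upsilon)-\nabla\phi(x-\rho\upsilon),\upsilon\rangle .$$

Its absolute value is at most $G+\ell\rho$. ∎

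Put $\lambda=d(3\ell+G/r)^2$. In every epoch, $\nabla\phi^\rho$ is $\sqrt{\lambda T}$-Lipschitz.

### 6.2 Median and trimmed mean

If at most $f$ out of at least $2f+1$ vectors are arbitrary, their coordinate-wise median lies in every axis-parallel box containing the others.

Let $\bar y_s$ be the mean of the vectors $y_s^{(i)}$ over all $i\in H$, including those computed late. Define $\beta_s\in\mathbb R_+^d$, coordinate by coordinate, by

$$\beta_s[p]^2=\frac\kappa{|H|}\sum_{i\in H}\big(y_s^{(i)}[p]-\bar y_s[p]\big)^2 .$$

**Lemma 2.** *Every honest proposal of step $s$ lies in the box $\bar y_s\pm\beta_s$.*

*Proof.* Fix a coordinate $p$, and let $q=\bar n-3\bar f$ be the number of retained values. The $j$-th largest retained value is the $(\bar f+j)$-th largest received value. It is therefore at most the $j$-th largest honest value. By this and the symmetric bound, the output lies between two averages of $q$ honest values.

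For $A\subseteq H$ of size $q$, the vector $\mathbf 1_A/q-\mathbf 1_H/|H|$ has squared norm $1/q-1/|H|=\kappa/|H|$. By Cauchy–Schwarz, the average over $A$ is within $\beta_s[p]$ of $\bar y_s[p]$. ∎

## 7 Convergence

### 7.1 Lemmas

#### 7.1.1 Dyadic momentum under arbitrary errors

Summing geometric series gives

$$a_j\le2,\quad a_J\ge1,\quad W\le6,\quad w_j\le12,\quad\sum_{j<J}\frac1{a_j}\le J^2,\quad\sum_{j<J}\frac{2^j}{a_j}\le3T. \tag{4}$$

**Lemma 3.** *Number the steps of an epoch $1,\dots,T$. Let $\gamma_1,\dots,\gamma_T$ be arbitrary vectors and $S(I)=\sum_{t\in I}\gamma_t$. Let $z_1,\dots,z_{T-1}$ satisfy $\|z_s-S(I_s)\|\le e_s$. Define*

$$u_t=\sum_{s:\ t\in I_s^+}w_{j(s)}z_s,\qquad Q_j=\sum_{I\text{ of level }j}\|S(I)\|^2,$$

$$D=\sum_{j=0}^Ja_jQ_j,\qquad\mathcal E=\sum_{s<T}\frac{e_s^2}{a_{j(s)}},\qquad V=\sum_{p=1}^{T/2}\|\gamma_{2p}-\gamma_{2p-1}\|^2 .$$

*Then*

$$\sum_t\langle\gamma_t,u_t\rangle\ge\frac D4-3V-144\,\mathcal E,\qquad\sum_t\|u_t\|^2\le CT(D+\mathcal E).$$

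*Proof.* Exchanging sums gives $\sum_t\langle\gamma_t,u_t\rangle=\sum_sw_{j(s)}\langle z_s,S(I_s^+)\rangle$. Expanding squares gives

$$2\sum_{s:\ j(s)=j}\langle S(I_s),S(I_s^+)\rangle=Q_{j+1}-Q_j .$$

By the parallelogram law, $Q_1+V=2Q_0$. Therefore

$$2\sum_sw_{j(s)}\langle S(I_s),S(I_s^+)\rangle=\sum_{i=0}^Ja_i(Q_i-Q_0)+W(Q_1-Q_0)=D-WV .$$

Replacing $S(I_s)$ by $z_s$ changes the term $w_{j(s)}\langle S(I_s),S(I_s^+)\rangle$ by at most

$$12\,e_s\|S(I_s^+)\|\le\frac{a_{j(s)}}4\|S(I_s^+)\|^2+\frac{144\,e_s^2}{a_{j(s)}} .$$

The blocks $I_s^+$ are distinct, so these changes sum to at most $D/4+144\mathcal E$. This proves the first inequality.

For the second, the blocks $I_s^+$ of one level are disjoint. Put $\mathcal E_j=\sum_{j(s)=j}e_s^2$. The triangle inequality over levels, Cauchy–Schwarz and (4) give

$$\Big(\sum_t\|u_t\|^2\Big)^{1/2}\le12\sum_{j<J}2^{j/2}\big(\sqrt{Q_j}+\sqrt{\mathcal E_j}\big)\le12\big(\sqrt{3TD}+\sqrt{2T\mathcal E}\big).\qquad∎$$

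#### 7.1.2 Contraction to a single trajectory

For the analysis we let the algorithm run forever. A finite run can always be continued.

**Lemma 4.** *Every honest node completes every step. In every execution there are vectors $z_s^*$ in the boxes $\bar y_s\pm\beta_s$ with the following property. Put*

$$x_t=\Theta_t(z^*),\qquad\omega_t=2\sum_{s<t}c_s(t-s)2^{-R(t-s)}\|\beta_s\| .$$

*Then every point of $\mathcal B_t$ is within $\omega_t$ of $x_t$. Moreover, the medians $\tilde\theta$ and $\tilde\theta'$ of every honest worker at step $t$ are within $\omega_t$ of $x_{t-1}$ and $x_t$ respectively.*

*Proof.* Call a list *valid* if some honest server eventually knows it. By reliable broadcast, each server has at most one valid list per step and layer. Every honest server eventually knows every valid list.

Each waiting condition can be met by honest senders alone. Induction over steps, phases and layers shows that no honest node blocks, and that the honest servers' lists are valid.

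Fix $s$ and a coordinate $p$. For each layer from step $s$ on, consider the smallest interval containing $z_s[p]$ for all valid lists $z$ of that layer.

- In layer $0$ of step $s$, these values are medians of $n-f\ge2f+1$ proposals. By Lemma 2, the interval lies within $\bar y_s[p]\pm\beta_s[p]$.
- Later layers only copy or average, so the intervals are nested.
- Two sets of $n-f$ servers share all but at most $f$ of their members. So each averaging layer multiplies the length by at most $f/(n-f)\le1/2$.

The intervals thus shrink to a point, which we call $z_s^*[p]$.

An honest list $z$ at the start of step $t>s$ has gone through $R(t-s)$ averaging layers since entry $s$ was added. Hence $|z_s[p]-z_s^*[p]|\le2\cdot2^{-R(t-s)}\beta_s[p]$.

By (2), the coefficient of $z_s$ in $\Theta_{t-1}(z)$ and in $\Theta_t(z)$ has absolute value at most $c_s(t-s)$. The honest vectors therefore lie in boxes centered at $x_{t-1}$ and $x_t$, with half-width vector

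$$2\sum_{s<t}c_s(t-s)2^{-R(t-s)}\beta_s .$$

The workers' medians lie in the same boxes, and the second box contains $\mathcal B_t$. The half-width vector has norm at most $\omega_t$. ∎

We now apply Lemma 3, separately in each execution and each epoch, to $z^*$ and

$$\gamma_t=\int_0^1\nabla L^\rho\big(x_{t-1}+\tau(x_t-x_{t-1})\big)\,d\tau,\qquad e_s=\|\bar y_s-S(I_s)\|+\|\beta_s\| .$$

Then $x_t=x_{t-1}-\eta u_t$. The trajectory $x_t$ may depend on future events; we never treat it as adapted.

Define the path length of a block and the energy of an epoch by

$$P(I)=\eta\sum_{t\in I}\|u_t\|,\qquad X=\frac{D+\mathcal E}{T^2}.$$

Write $S$ and $P$ for $S(I)$ and $P(I)$ when $I$ is the whole epoch. From $a_J\ge1$, Lemma 3 and Cauchy–Schwarz,

$$\frac{\|S\|}T\le\sqrt X,\qquad\eta^2\sum_t\|u_t\|^2\le\frac{Ch^2X}T,\qquad P\le Ch\sqrt X. \tag{5}$$

We also have $\sum_{p\ge1}p\,2^{-Rp}\le4\cdot2^{-R}$. Within an epoch, $c_s\le12\eta$ and $\sum_s\|\beta_s\|^2\le2\mathcal E\le2T^2X$. Young's convolution inequality then gives, for every $K$,

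$$\sum_{t\text{ in epochs }1,\dots,K}\omega_t^2\le C\,4^{-R}h^2\sum_{k\le K}\frac{X_k}{T_k^2}. \tag{6}$$

#### 7.1.3 Error of the block estimates

Put $\alpha=\kappa J^2/(bT)$. Since $J^2\le2T$, we have $\alpha\le2\kappa$.

**Lemma 5.** *In every epoch, $\mathbb EX<\infty$ and*

$$\frac{\mathbb E\,\mathcal E}{CT^2}\le\alpha\big(\sigma^2+(1+\chi)(G^2+\ell^2r^2)\big)+\kappa\zeta^2+\alpha\big(\chi+(1+\chi)\ell^2h^2\big)\mathbb EX+(1+\kappa)(1+\chi)\lambda\sum_t\mathbb E\omega_t^2 ,$$

*where $t$ ranges over the epoch.*

*Proof.* **Integrability.** Suppose the honest gradients of all steps before $t$ are square integrable. Then so are $x_{t-1}$, $x_t$ and $\omega_t$, and hence the query points of step $t$. Gradients grow at most linearly by Assumption 1, so Assumption 3 makes the answers square integrable too. By induction, $\mathbb EX<\infty$.

**Decomposition.** For $i\in H$, write

$$g_t^{(i)}=\gamma_t+\psi_t^{(i)}+\pi_t^{(i)}+\xi_t^{(i)} .$$

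The three error terms are as follows.

- *Heterogeneity.* The vector $\gamma_t+\psi_t^{(i)}$ is defined like $\gamma_t$, with $L_i$ in place of $L$. The $\psi_t^{(i)}$ average to zero over $H$. By Jensen's inequality, their mean squared norm is at most $\zeta^2$.
- *Noise.* The vector $\xi_t^{(i)}$ is the average, over the $b$ calls, of the answer minus its conditional mean given the history before $(\tau,\upsilon)$ is drawn. That mean is the average of $\nabla L_i^\rho$ over the segment $[\tilde\theta,\tilde\theta']$.
- *Position.* The remainder satisfies $\|\pi_t^{(i)}\|^2\le\lambda T\omega_t^2$ in every execution, by Lemmas 1 and 4.

Every call of every honest worker takes place at a finite stopping time of the event sequence. Distinct calls occur at distinct events, and each centered answer has conditional mean zero. The centered answers are therefore pairwise orthogonal in $L^2$, whatever the schedule.

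Let $v_t=\max_{i\in H}\mathbb E\|\xi_t^{(i)}\|^2$. By the definition of $\beta_s$,

$$e_s^2\le2\|\bar y_s-S(I_s)\|^2+\frac{2\kappa}{|H|}\sum_{i\in H}\|y_s^{(i)}-S(I_s)\|^2 .$$

The sets $H$ and $I_s$ are deterministic. Orthogonality and $1/|H|\le\kappa$ thus give

$$\mathbb Ee_s^2\le C\Big[\kappa\sum_{t\in I_s}v_t+\kappa|I_s|^2\zeta^2+(1+\kappa)\lambda T|I_s|\sum_{t\in I_s}\mathbb E\omega_t^2\Big].$$

Divide by $a_{j(s)}$ and sum over $s$. The blocks of one level are disjoint, so (4) yields

$$\frac{\mathbb E\,\mathcal E}{T^2}\le C\Big[\frac{\kappa J^2}{T^2}\sum_tv_t+\kappa\zeta^2+(1+\kappa)\lambda\sum_t\mathbb E\omega_t^2\Big]. \tag{7}$$

**Variance.** Consider the possible query points of an honest worker at step $t$, together with the points whose gradients are averaged in $S/T$. By Lemma 4, any two of them are within $P+2\omega_t+2\rho$ of each other.

Put $\Gamma_t=G+\ell(P+2\omega_t+2\rho)$. Over the possible query points, $\nabla L_i$ varies by at most $\Gamma_t$, and $\|\nabla L\|\le\sqrt X+\Gamma_t$. So in every execution the conditional variance of a call is at most

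$$\sigma^2+\chi(\sqrt X+\Gamma_t)^2+\Gamma_t^2 .$$

Taking expectations and using (5) and $\rho\le r$,

$$b\,v_t\le C\Big[\sigma^2+\chi\,\mathbb EX+(1+\chi)\big(G^2+\ell^2r^2+\ell^2h^2\,\mathbb EX+\ell^2\,\mathbb E\omega_t^2\big)\Big].$$

Substitute this into (7), and use $\alpha\le2\kappa$ and $\ell^2\le\lambda$. ∎

### 7.2 Proof of ZhangFei

#### 7.2.1 The total energy

By the fundamental theorem of calculus, $L^\rho$ decreases along the trajectory $x_t$ during epoch $k$ by exactly

$$A_k=\eta\sum_t\langle\gamma_t,u_t\rangle .$$

The radii $\rho_k$ do not increase, and $L^\rho\ge\inf L$. Telescoping with the last bound of Lemma 1 gives

$$\sum_{k\le K}A_k\le\Delta':=\Delta+2(G+\ell\rho_1)\rho_1 .$$

Lemma 1 also gives $\|\gamma_{2p}-\gamma_{2p-1}\|\le G+\ell\eta(\|u_{2p}\|+\|u_{2p-1}\|)$. By (5), this implies $V\le TG^2+C\ell^2h^2X/T$. The first inequality of Lemma 3 now yields

$$X_k\le C\Big[\frac{A_k}h+\frac{G^2}{T_k}+\frac{\ell^2h^2}{T_k^3}X_k+\frac{\mathcal E_k}{T_k^2}\Big]^{\!*},$$

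where the star means that the possibly negative term $A_k/h$ keeps its exact coefficient. Written out, the inequality is

$$X_k\le\frac{4A_k}h+C\Big[\frac{G^2}{T_k}+\frac{\ell^2h^2}{T_k^3}X_k+\frac{\mathcal E_k}{T_k^2}\Big].$$

Sum over $k$, take expectations, and apply Lemma 5 and (6). For a universal constant $C_0$ we obtain

$$\sum_{k\le K}\mathbb EX_k\le C_0\Big[\frac{\Delta'}h+\sum_{k\le K}\big(\nu_k+\mu_k\,\mathbb EX_k\big)\Big], \tag{8}$$

where

$$\nu_k=\frac{G^2}{T_k}+\alpha_k\big(\sigma^2+(1+\chi)(G^2+\ell^2r^2)\big)+\kappa\zeta^2,$$

$$\mu_k=\frac{\ell^2h^2}{T_k^3}+\alpha_k\big(\chi+(1+\chi)\ell^2h^2\big)+\frac{(1+\kappa)(1+\chi)\lambda h^2}{4^RT_k^2}.$$

#### 7.2.2 From energy to stationarity

Suppose $\rho\le\delta/2$. Let $I$ be a block containing $t$, and put $m_t=P(I)+\omega_t$. The vector $S(I)/|I|$ is an average of gradients of $L$ at points within $m_t+\rho$ of any $\theta\in\mathcal B_t$.

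If $m_t\le\delta/2$, this vector belongs to $\partial_\delta L(\theta)$. Otherwise $m_t+\rho\le2m_t$, and Assumption 1 puts it within $G+2\ell m_t$ of $\partial L(\theta)$. Hence

$$N_t(\delta)\le\frac{\|S(I)\|}{|I|}+(G+2\ell m_t)\,\mathbf 1\{m_t>\delta/2\}. \tag{9}$$

#### 7.2.3 Almost-sure convergence: proof of Theorem 1

Progress of the honest nodes is part of Lemma 4. The hypotheses give $T_k\to\infty$, $\sum_k\nu_k<\infty$ and $\mu_k\to0$.

Each $\mathbb EX_k$ is finite, and $C_0\mu_k\le1/2$ for all but finitely many $k$. So (8) implies $\sum_k\mathbb EX_k<\infty$. Then (6) implies $\sum_t\mathbb E\omega_t^2<\infty$.

Thus $\sqrt{X_k}$ and $\omega_t$ tend to zero almost surely and in mean square. So does $\operatorname{diam}\mathcal B_t\le2\omega_t$.

Fix $\delta>0$. For large $k$ we have $\rho_k\le\delta/2$. Apply (9) with $I$ the whole epoch $k$ containing $t$. By (5),

$$N_t(\delta)\le\sqrt{X_k}+2\Big(\frac G\delta+\ell\Big)\big(Ch\sqrt{X_k}+\omega_t\big),$$

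which tends to zero in both senses.

If $G=0$, then $N_t(0)\le N_t(\delta)+\ell\delta$ for every $\delta>0$. Letting $\delta$ tend to zero along a sequence proves the last claim. ∎

#### 7.2.4 The rate: proof of Theorem 2

The chosen parameters satisfy

$$G\le\epsilon\sqrt T,\qquad\ell h\le c_0,\qquad\ell r\le\epsilon,\qquad\alpha\le\frac{\epsilon^2}{\epsilon^2+G^2+\sigma^2}.$$

Consequently,

$$\nu_k\le3\epsilon^2,\qquad\mu_k\le2c_0^2+c_0^2\,\frac{(3+2\sqrt T)^2}{T^2}\le11c_0^2,\qquad\Delta'\le3K\delta\epsilon .$$

Fix $c_0\le1$ with $11C_0c_0^2\le1/2$. Then (8) gives

$$\frac1K\sum_{k\le K}\mathbb EX_k\le C\epsilon^2. \tag{10}$$

The bound on the diameters follows from (6) and (10).

For stationarity, we must handle epochs that travel farther than $\delta$. Start from the whole epoch. Repeatedly halve any block that has more than one step and path length above $\delta/4$. This gives a partition $\mathcal P$ of the epoch. We apply (9) to each step, with the block of $\mathcal P$ that contains it.

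**First term of (9).** Let $n_j$ be the number of blocks of $\mathcal P$ of level $j<J$. Each is half of a block $I'$ with

$$\delta^2/16<P(I')^2\le2^{j+1}\eta^2\sum_{t\in I'}\|u_t\|^2 .$$

By (5), $n_j\le C\,2^jh^2X/(T\delta^2)$. Cauchy–Schwarz and (4) then give

$$\sum_{I\in\mathcal P}\|S(I)\|\le\|S\|+\sum_{j<J}\sqrt{n_jQ_j}\le T\sqrt X+\Big(D\sum_{j<J}\frac{n_j}{a_j}\Big)^{1/2}\le T\Big(\sqrt X+\frac{ChX}\delta\Big).$$

**Second term of (9).** Suppose $m_t>\delta/2$. Then either the block is $\{t\}$, or its path length is at most $\delta/4<\omega_t$. In both cases $m_t\le2(\eta\|u_t\|+\omega_t)$. Also $G+2\ell m_t\le4(G+\ell\delta)m_t^2/\delta^2$.

By (5) and (6), the sum of these terms over all $KT$ steps is at most

$$\frac{C(G+\ell\delta)h^2}{\delta^2T}\sum_{k\le K}X_k .$$

Finally, $h/\delta\le1/\epsilon$ and $G+\ell\delta\le2\epsilon\sqrt T$. Combining the two bounds,

$$\frac1{KT}\sum_{t=1}^{KT}N_t(\delta)\le\frac1K\sum_{k\le K}\Big(\sqrt{X_k}+\frac{CX_k}\epsilon\Big).$$

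Taking expectations and using (10) and Jensen's inequality completes the proof. ∎

The theorem requires $\epsilon^2\ge\kappa\zeta^2$. A floor of order $(\bar f/\bar n)\zeta^2$ on the squared gradient norm is already unavoidable for smooth losses [7, Theorem III].

## 8 Lower bounds

The notation of this section is local, and $\theta_0=0$. An exact query returns the Clarke subgradient of least norm.

### 8.1 A hard function

Let $m\ge25$ be odd, and let $2\le K\le m$. Write $[a]=\min\{11,\max\{-4,a\}\}$. For $y\in\mathbb R^m$, define

$$s(y)=\frac1m\sum_i[y_i],\qquad p(y)=\frac1m\sum_i\max\{0,-1-y_i\},$$

$$q_{m+1}(y)=\operatorname{med}(y),\qquad q_i(y)=\operatorname{med}\Big(y_i,\ q_{i+1}(y)-\tfrac1m,\ q_{i+1}(y)+\tfrac1m\Big),\qquad q=q_1 .$$

Then $|q-\operatorname{med}|\le1$. The function $q$ is continuous and piecewise affine, and each piece has the form $y_i+a$ with $|a|\le1$.

For $x=(x^1,\dots,x^K)$, made of $K$ groups of $m$ coordinates, let

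$$\Psi_k(x)=8\sum_{j<k}\big(s(x^j)-1\big)+[q(x^k)],\qquad\Phi(x)=\sum_{j=1}^Kp(x^j)-\max_{k\le K}\Psi_k(x).$$

The following properties are immediate.

- $\Phi(0)=0$ and $\Phi\ge-80K$.
- $\Phi$ is Lipschitz with constant $9\sqrt{K/m}+1\le10$.
- Both $p$ and $-\Psi_k$ are nonincreasing in every coordinate.
- Almost everywhere, a partial derivative of $\Phi$ vanishes if its coordinate exceeds $12$.

**Lemma 6.** *Let $\mathcal O$ be an open ball of radius $\sqrt m/10$ whose center has its last group in $(-1,1)^m$. Then there is a group $k$ such that $-\sum_i\partial\Phi/\partial x_i^k\ge1/20$ almost everywhere in $\mathcal O$.*

*Proof.* Two points of $\mathcal O$ differ by $1$ or more in fewer than $0.04m$ coordinates.

Suppose some group of the center has at least $0.1m$ coordinates that are at most $-2$. Then, throughout $\mathcal O$, that group has at least $0.06m$ coordinates below $-1$. The term $p$ gives the claim.

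Otherwise, throughout $\mathcal O$, every group has fewer than $0.14m$ coordinates that are at most $-3$. In particular $q(x^j)>-4$ for all $j$. Let $k$ be the smallest index that attains the maximum somewhere in $\mathcal O$.

Wherever $k$ attains it, $\operatorname{med}(x^k)<10$. For $k=K$, this follows from the assumption on the center. For $k<K$, a median of at least $10$ would give $s(x^k)\ge3$, and so $\Psi_{k+1}-\Psi_k\ge16-15>0$.

At such points $-4<q(x^k)<11$. So the derivatives of $\Psi_k$ in group $k$ sum to $1$ at almost all of them.

Comparing with one such point, every point of $\mathcal O$ has at least $(0.5-0.04-0.14)m=0.32m$ coordinates of group $k$ in $(-3,11)$. So for each $k'>k$, the derivatives of $\Psi_{k'}$ in group $k$ sum to more than $1$.

Almost everywhere, the gradient of the maximum is the gradient of a maximizer. The claim follows. ∎

List the pairs $(k,t)$ with $1\le k<K$ and $0\le t\le\lfloor m/25\rfloor$ in lexicographic order, followed by $(K,0)$. Associate with $(k,t)$ the coordinates of all groups before $k$, together with the first $t$ coordinates of group $k$. This defines sets

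$$\emptyset=\mathcal A_0\subset\dots\subset\mathcal A_N,\qquad N\ge(K-1)m/25 .$$

**Lemma 7.** *Let $a<N$. On the open set where all coordinates outside $\mathcal A_a$ have absolute value below $1/(2m)$, the function $\Phi$ depends only on the coordinates in $\mathcal A_{a+1}$.*

*Proof.* Let $\mathcal A_a$ correspond to $(k,t)$. For $j\ge k$ we have $|\operatorname{med}(x^j)|<1/(2m)$, $|q(x^j)|<2$ and $s(x^j)\le11/25+1/50<1/2$. Hence $\Psi_{j+1}<\Psi_j$ for $k\le j<K$, and only $\Psi_1,\dots,\Psi_k$ matter.

Downward induction gives $q_i(x^k)=x_i^k$ for $t<i\le m$. So $q(x^k)$ depends only on $x_1^k,\dots,x_{t+1}^k$. Finally, $p$ ignores the small coordinates. ∎

### 8.2 Number of steps: proof of Theorem 3(a)

Let $Z$ be a uniformly random $d\times Km$ matrix with orthonormal columns. For a radius $\varrho$ large enough in terms of $m$, put

$$\Phi_Z(x)=\max\{\Phi(Z^\top x),\ 20\|x\|-\varrho\}.$$

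This function is $20$-Lipschitz, vanishes at $0$, and is at least $-80K$. Its first branch can be active only where $\|x\|\le\varrho/10$. Its second can be active only where $\|x\|\ge\varrho/30$.

**Non-stationarity.** Suppose that $\|x\|>\varrho$, or that the last group of $Z^\top x$ lies in $(-1,1)^m$. We claim that

$$\|\nabla\Phi_Z(x)\|_{\sqrt m/20}\ge\frac1{200\sqrt m}. \tag{11}$$

Consider the gradients at almost all points $y$ of the open ball of radius $\sqrt m/10$ around $x$. If the second branch is active somewhere in this ball, then $x\ne0$. For large $\varrho$, the gradients of that branch have inner product at least $10$ with $\hat x=x/\|x\|$. This settles the case $\|x\|>\varrho$.

In the other case, take $k$ from Lemma 6. Let $v$ be the sum of the columns $(k,i)$ of $Z$ for which $(Z^\top x)_i^k\le12+\sqrt m$. The other coordinates of group $k$ exceed $12$ throughout the ball. Hence:

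- gradients $g$ of the first branch satisfy $\langle g,v\rangle\le-1/20$;
- gradients $g$ of the second satisfy $\langle g,v\rangle\le600\,m(12+2\sqrt m)/\varrho\le1/100$, for large $\varrho$.

Use the test vector $-v$ if the second branch is never active, and $\hat x/400-v$ otherwise. It has norm at most $2\sqrt m$, and inner product at least $1/100$ with all these gradients. That inequality passes to limits and convex combinations, which proves (11).

**Hiding.** Take an algorithm with $N$ rounds of $B$ queries. In a modified run, answer round $a+1$ using the function obtained from $\Phi_Z$ by zeroing the coordinates of $Z^\top x$ outside $\mathcal A_{a+1}$.

The queries of round $a+1$ then depend only on the algorithm's coins and the columns in $\mathcal A_a$. The output depends only on its coins and the columns in $\mathcal A_N$.

Given those columns, any other column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, its inner product with a query or output of norm at most $\varrho$ reaches $1/(2m)$ in absolute value with probability at most $4m^2\varrho^2/(d-Km)$. There are at most $(NB+1)Km$ such events. For large $d$, none occurs with probability at least $3/4$.

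When none occurs, the modified run is the true run. Indeed, Lemma 7 applies near each query of norm at most $\varrho$, and longer queries see only the second branch. The output then satisfies (11).

**Scaling.** Let $m$ be the largest odd integer at most $(G/(10^4\epsilon))^2$, and set

$$K=\Big\lfloor\frac{\Delta\sqrt m}{40G\delta}\Big\rfloor,\qquad L(x)=\frac{G\delta}{2\sqrt m}\,\Phi_Z\Big(\frac{\sqrt m}{20\delta}\,x\Big).$$

The hypothesis on $\epsilon$ implies $\epsilon\le cG$. For small $c$, it gives $m\ge25$ and $2\le K\le m$.

The function $L$ is $G/2$-Lipschitz and satisfies $L(0)-\inf L\le\Delta$. Inequality (11) becomes

$$\|\nabla L(\theta)\|_\delta\ge\frac G{8000\sqrt m}>\epsilon .$$

Moreover $N\ge c_1\Delta G^2/(\delta\epsilon^3)$ for a universal $c_1>0$.

So every algorithm with at most $N$ rounds fails with probability at least $3/4$ over $Z$ and its coins. Taking $c\le c_1$ and fixing a suitable $Z$ proves (a). ∎

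### 8.3 Number of gradients: proof of Theorem 3(b)

Give every worker the random loss $L$ above. Each call *succeeds* independently with probability $\pi=G^2/(G^2+\sigma^2)$. A successful call returns the exact answer divided by $\pi$, and any other call returns $0$. This oracle is unbiased, with variance at most $\frac{G^2}4\cdot\frac{1-\pi}\pi\le\sigma^2$.

The adversary corrupts nobody and uses the following schedule.

- When a call succeeds, it *freezes* the worker. It gives that worker no further event and withholds the messages sent in that event.
- It serves all other nodes and messages in a fixed fair order.
- As soon as $\bar f+1$ workers are frozen, it releases them all.
- Once the designated server has output, it releases everyone for good.

This schedule is almost surely fair. Otherwise there are a fixed time and a fixed nonempty set of at most $\bar f$ workers such that, with positive probability, exactly this set stays frozen from that time on and no output occurs. Consider a second adversary that follows the same schedule until that time and then stops freezing. If exactly those workers are frozen at that time, it crashes them, treating their withheld messages as never sent; otherwise it releases everyone. On the event above, the two adversaries produce the same execution. This contradicts the assumed termination of the protocol.

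Up to the output, the execution can be simulated by an algorithm with exact batched queries. The simulator tosses the success coins itself. At each release, it submits the $\bar f+1$ pending query points as one round. Their answers influence nothing before that release.

The expected number of successes is $\pi$ times the expected number of calls. So the expected number of rounds is at most

$$\frac\pi{\bar f+1}\cdot c\,(\bar f+1)\frac{\Delta(G^2+\sigma^2)}{\delta\epsilon^3}=c\,\frac{\Delta G^2}{\delta\epsilon^3}\le\frac N4$$

when $c\le c_1/4$. By Markov's inequality, the simulation needs more than $N$ rounds with probability at most $1/4$.

Stop the simulation if it asks for more than $N$ rounds, and apply Section 8.2 with $B=\bar f+1$. The protocol's output fails with probability at least $3/4-1/4=1/2$. Fixing a suitable $Z$ completes the proof. ∎
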